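\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\JSB}{J^{\mathrm{SB}}}
\newcommand{\JDS}{J^{\mathrm{DS}}}
\newcommand{\li}{\mathsf{i}}
\newcommand{\lb}{\mathsf{j}}
\renewcommand{\d}{\mathrm{d}}
\allowdisplaybreaks

\title{\LARGE \bf Density Steering of Gaussian Mixtures at Near
Schr\"odinger Bridge Cost\\ in Logarithmically Many Steps}
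\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time Density Steering (DS) generally costs more than the
Schr\"odinger Bridge (SB) with the same boundary distributions. We
determine how many time steps are needed to bring the two costs
together while reaching the target exactly. We consider a controlled
Gaussian random walk in $\R^n$ and Gaussian mixtures with at most $K$
components, whose terminal covariances are bounded below by a fixed
fraction of the total noise covariance. Let $d=\min\{n,1+2\log K\}$.
On a geometric grid with $N\ge2$ steps, a deterministic state feedback
achieves $(\JDS+1)/(\JSB+1)\le(Cd)^{5/N}$, where $C$ depends only on
that fraction. Conversely, for $N$ up to a small multiple of $\log d$,
there are mixtures for which this ratio is $d^{\Omega(1/N)}$ on every
grid and for every policy. Hence $\Theta(\log d)$ steps are sufficient,
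and in the worst case necessary, for any fixed ratio larger than one.
Equally spaced steps give a gap of order at most $(\JSB+d)/N$, but
$\Omega(\sqrt d)$ of them can be needed for a bounded ratio. The
logarithmic upper bound extends to a class of controllable linear
systems whose noise enters through the input, including chains of
integrators of fixed order.
\end{abstract}

\section{Introduction}

In continuous time, steering a Brownian particle between two
distributions with the least control energy is the same problem as
finding their Schr\"odinger Bridge (SB)~\cite{CGP}. In discrete time,
the two problems separate~\cite{Beghi,RLT}. The SB may change the
covariance of each transition, and its cost does not depend on the
number of steps. A controller can only shift the mean of each
transition, so Density Steering (DS) generally costs more.

Rapakoulias, Liu and Tsiotras~\cite{RLT} study both problems for
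Gaussian mixture models (GMMs). They motivate discrete time by digital
implementation and by generative models that take only a few steps.
Their policies, like those of~\cite{BB}, mix component-to-component
solutions and reach the target exactly. This leaves open what is lost
by taking few steps. In high dimension, how many control updates are
needed to reach the target exactly at nearly the cost of the true SB?

In this work, we answer this question up to constant factors. The
prior is a Gaussian random walk with total covariance $I$. The boundary
distributions are GMMs in $\R^n$ with $N_1$ and $N_2$ components, and
the terminal covariances are at least $\tau I$, where $0<\tau\le1$.
Nothing else is assumed about the means, weights or covariances. With
$d=\min\{n,1+\log(N_1N_2)\}$, we show that $N\ge2$ geometrically
shrinking steps give
\begin{equation}\label{intro}
 \JDS+1\le(C_0d/\tau)^{5/N}\,(\JSB+1),
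\end{equation}
where $C_0$ is an absolute constant and costs are measured in units of
relative entropy. For $N$ up to a small multiple of $\log d$, we also
construct GMMs with $\tau=1$ on which no grid and no policy achieves a
factor below $d^{1/(50N)}$. For fixed $\tau$ and a fixed factor larger
than one, the worst-case number of steps is therefore
$\Theta(\log d)$. It is at most logarithmic in the dimension, and at
most doubly logarithmic in the number of components.

Section~\ref{sec:off} proves the main estimate, which bounds the price
of switching the control off shortly before the final time.
Section~\ref{sec:upper} derives~\eqref{intro}, a dimension-free $O(1/N)$
bound for uniform grids, and an extension to a class of underactuated
systems. Section~\ref{sec:lower} proves the lower bound. Throughout, we
count control updates, and we do not bound the computation needed to
evaluate the feedback.

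\section{Preliminaries}

We normalize the horizon and the noise intensity to one, which is
always possible by rescaling time and space. A grid $\T$ consists of
times $0=t_0<\dots<t_N=1$, with steps $h_k=t_{k+1}-t_k$. We write
$\Ent$ for differential entropy, $\MI$ for mutual information, and
$\|Z\|_2=(\E|Z|^2)^{1/2}$.

\subsection{Boundary Distributions}

We assume throughout that $\rho_0$ and $\rho_1$ have finite second
moments and that
\begin{equation}\label{floor}
 \rho_1=\nu*\N(0,\tau I)
\end{equation}
for some probability measure $\nu$ and some $\tau\in(0,1]$. Every
target that can be reached in finitely many steps has this form for
some $\tau$, because the noise of the last step cannot be corrected.
The main case is
\begin{equation}\label{GMM}
 \rho_0=\sum_{i=1}^{N_1}\alpha^i\N(\mu_0^i,\Sigma_0^i),\qquad
 \rho_1=\sum_{j=1}^{N_2}\beta^j\N(\mu_1^j,\Sigma_1^j),\qquad
 \Sigma_0^i\succeq0,\quad\Sigma_1^j\succeq\tau I.
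\end{equation}
The \emph{complexity} of the pair is $d=\min\{n,1+\log(N_1N_2)\}$ in
case~\eqref{GMM}, and $d=n$ otherwise.

\subsection{Discrete-Time Schr\"odinger Bridge}

For $T>0$, let $R_T$ be the law of $(X,X+\sqrt T\,G)$, where
$X\sim\rho_0$ and $G\sim\N(0,I)$ are independent. Define
\begin{equation}\label{static}
 S_T(\rho_0,\eta)=\min_\pi\KL(\pi\|R_T),\qquad
 \JSB=S_1(\rho_0,\rho_1),
\end{equation}
where $\pi$ ranges over the couplings of $\rho_0$ and $\eta$. On any
grid, the discrete-time SB $p^*$ minimizes $\KL(p\|q)$ over path laws
with end marginals $\rho_0,\rho_1$, where $q$ is the uncontrolled walk
started from $\rho_0$. By the chain rule, its cost is $\JSB$.

We use the following standard facts. In (F1) and (F2), $\eta$ has the
form~\eqref{floor} and a finite second moment.
\begin{itemize}
\item[(F1)] The minimum in~\eqref{static} is finite, and the minimizer
has a density $f(x)g(y)$ with respect to $R_T$, with $f,g$ positive and
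measurable~\cite{Leonard,Nutz}. By tightness and lower semicontinuity
of relative entropy, $S_T(\rho_0,\eta)$ is lower semicontinuous in
$(T,\rho_0,\eta)$ under weak convergence.
\item[(F2)] If $(X,Y)\sim\pi$ is a coupling of $\rho_0$ and $\eta$, then
\[
 \KL(\pi\|R_T)=\MI(X;Y)-\Ent(Y)+\frac{\E|Y-X|^2}{2T}
 +\frac n2\log(2\pi T).
\]
\item[(F3)] Let $\d y_t=b(t)(v_t\,\d t+\d w_t)$ with $b$ continuous and
$y_0\sim\rho_0$, and let $R$ be the law of $(y_0,y_T)$ for $v=0$. If
$\pi$ has first marginal $\rho_0$ and $\KL(\pi\|R)<\infty$, then on
some filtered probability space an adapted control gives
$(y_0,y_T)\sim\pi$ with
$\frac12\E\int_0^T|v_t|^2\d t=\KL(\pi\|R)$~\cite{Follmer,Girsanov}.
\item[(F4)] Talagrand's inequality~\cite{Talagrand} states that
$W_2^2(\kappa,\N(0,I))\le2\KL(\kappa\|\N(0,I))$ for every probability
measure $\kappa$.
\end{itemize}

\subsection{Discrete-Time Density Steering}

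The DS problem on $\T$ is
\begin{subequations}\label{DS}
\begin{align}
 \JDS(\T)=\inf_u\quad&J=\frac12\sum_{k=0}^{N-1}h_k\,\E|u_k|^2,
 \label{cost}\\
 \text{s.t.}\quad&x_{k+1}=x_k+h_ku_k+\sqrt{h_k}\,w_k,\\
 &x_0\sim\rho_0,\qquad x_N\sim\rho_1.
\end{align}
\end{subequations}
Policies may be randomized and may have memory. That is, $x_k$ and
$u_k$ are adapted to some filtration $(\mathcal F_k)$, and
$w_k\sim\N(0,I)$ is independent of $\mathcal F_k$. The chain rule and
the convexity of relative entropy show that the law $p$ of the state
sequence satisfies $\KL(p\|q)\le J$. In particular,
\begin{equation}\label{entropy}
 \JSB\le\JDS(\T),\qquad
 \KL\big(\mathrm{Law}(x_k)\,\|\,\rho_0*\N(0,t_kI)\big)\le J.
\end{equation}
We call $(\JDS(\T)+1)/(\JSB+1)$ the \emph{overhead} of $\T$.

\section{Schr\"odinger Bridges that Stop Early}\label{sec:off}

For $0\le s<\tau$, define
\[
 \rho^s=\nu*\N(0,(\tau-s)I),\qquad c(s)=S_{1-s}(\rho_0,\rho^s).
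\]
A process with law $\rho^s$ at time $1-s$ reaches $\rho_1$ without
further control. Thus $c(s)$ is the cost of the bridge when the control
must stop at time $1-s$, and $c(0)=\JSB$. Adding independent Gaussian
noise to the second coordinate of a coupling shows that $c$ is
nondecreasing. To bound its growth, we need one inequality for
Gaussians.

\begin{lemma}\label{lem:gauss}
Let $g_1,g_2$ be Gaussian densities with covariances at least $\tau I$.
For every probability measure $\kappa$,
\[
 \int|\nabla\log g_1-\nabla\log g_2|^2\,\d\kappa
 \le\frac{12}{\tau}\big(\KL(\kappa\|g_1)+\KL(\kappa\|g_2)\big).
\]
\end{lemma}
\begin{proof}
We may assume that the right side is finite. Write
$\sqrt{g_1g_2}=e^{-B}g$, where $g$ is a Gaussian density. Its precision
matrix $P$ is the average of those of $g_1$ and $g_2$, so
$P\preceq I/\tau$. Moreover,
\begin{equation}\label{bhat}
 \KL(\kappa\|g_1)+\KL(\kappa\|g_2)=2B+2\KL(\kappa\|g).
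\end{equation}
Let $\bar y$ be the mean of $g$ and put $z=P^{1/2}(y-\bar y)$. Then
\[
 \phi:=\tfrac12\log(g_2/g_1)
 =\tfrac12z^{\mathsf T}\Delta z+v^{\mathsf T}z+\text{const},
\]
where $I\pm\Delta\succ0$ are the precision matrices of $g_1,g_2$ in
these coordinates. Hence $\nabla_z\phi$ is $1$-Lipschitz. Both
$e^{-B\pm\phi}g$ integrate to one, so
\begin{align*}
 2B=\log\big(\E_ge^{\phi}\;\E_ge^{-\phi}\big)
 &=-\tfrac12\log\det(I-\Delta^2)+v^{\mathsf T}(I-\Delta^2)^{-1}v\\
 &\ge\tfrac12\big(\tr\Delta^2+|v|^2\big)
 =\tfrac12\E_g|\nabla_z\phi|^2.
\end{align*}
By (F4) and the Cauchy--Schwarz inequality,
\[
 \E_\kappa|\nabla_z\phi|^2
 \le\big(2\sqrt B+\sqrt{2\KL(\kappa\|g)}\big)^2
 \le3\big(2B+2\KL(\kappa\|g)\big).
\]
The integrand in the lemma equals
$4|\nabla_y\phi|^2\le4|\nabla_z\phi|^2/\tau$, and~\eqref{bhat} gives
the result.
\end{proof}

\begin{theorem}\label{thm:off}
There is an absolute constant $C_0\ge3$ such that,
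under~\eqref{floor},
\begin{equation}\label{off}
 c(s)\le\JSB+\frac{C_0s}{\tau}\,(\JSB+d),\qquad0\le s\le\tau/2.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a feasible coupling.}
Let $(X,Y)$ be optimal for $c(0)$, and put $W=Y-X$. Draw a component
label $\lb$ from its posterior given $Y$, conditionally independently
of $X$. Given $\lb$, the law of $Y$ is
$\N(\mu_1^\lb,\Sigma_1^\lb)$. For a general target~\eqref{floor}, the
label is the center $\mu_1^\lb\sim\nu$, and $\Sigma_1^\lb=\tau I$. Set
\[
 Y'=\mu_1^\lb+\big(I-s(\Sigma_1^\lb)^{-1}\big)^{1/2}(Y-\mu_1^\lb),
\]
so that $Y'\sim\rho^s$. Data processing gives $\MI(X;Y')\le\MI(X;Y)$.
Adding independent $\N(0,sI)$ noise to $Y'$ recovers the joint law of
$(\lb,Y)$, so $\MI(\lb;Y)\le\MI(\lb;Y')$. Equivalently,
$\Ent(Y)-\Ent(Y')\le\Ent(Y|\lb)-\Ent(Y'|\lb)$. Now (F2) yields
\begin{equation}\label{compare}
 c(s)-c(0)\le\frac{\E|Y'-X|^2}{2(1-s)}-\frac{\E|W|^2}{2}
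 +\frac n2\log(1-s)
 -\frac12\E\log\det\big(I-s(\Sigma_1^\lb)^{-1}\big).
\end{equation}

\emph{Step 2: the bound in terms of $n$.}
Use the representation~\eqref{floor}, and put $\theta=s/\tau\le1/2$.
Then $\|Y'-Y\|_2\le\theta\sqrt n$ and $(1-s)^{-1}\le1+2\theta$. The
third term of~\eqref{compare} is nonpositive, and the last is at most
$n\theta$. Applying (F4) conditionally on $X$ gives
$\|W\|_2\le\sqrt n+\sqrt{2c(0)}$. Therefore
\[
 c(s)-c(0)\le\tfrac12(1+2\theta)\big(\|W\|_2+\theta\sqrt n\big)^2
 -\tfrac12\|W\|_2^2+n\theta\le C\theta\,(c(0)+n)
\]
with an absolute constant $C$. It remains to replace $n$ by
$H:=\log(N_1N_2)$ in case~\eqref{GMM}. From now on, $\lb$ is the finite
label. We first assume that every $\Sigma_0^i$ is positive definite.

\emph{Step 3: the derivative at zero.}
Put $V_1=(\Sigma_1^\lb)^{-1}(Y-\mu_1^\lb)$. For fixed boundary
distributions, $Y'=Y-\frac s2V_1+O(s^2)$ in $L^2$, and
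$\E\tr(\Sigma_1^\lb)^{-1}=\E|V_1|^2$. Let $D^+$ denote the upper right
derivative. Expanding~\eqref{compare} gives
\begin{equation}\label{dini}
 2D^+c(0)\le\E|W|^2-n-\E\langle W,V_1\rangle+\E|V_1|^2.
\end{equation}

By (F1), the law of $X$ given $Y=y$ is proportional to
$e^{\langle x,y\rangle}$ times a fixed measure, and the same holds with
$X$ and $Y$ exchanged. Both normalizing functions are finite almost
everywhere, since both marginals have positive densities. Being
Laplace transforms, they are then finite everywhere and smooth.
Differentiating them gives
\begin{equation}\label{expfam}
 \nabla_y\E[X|Y=y]=\Cov(X|Y=y),\qquad
 \nabla_x\log\pi(y|x)=y-x-\bar u(x),
\end{equation}
where $\pi(y|x)$ is the conditional density and
$\bar u(x)=\E[W|X=x]$.

Let $\bar W=\E[W|Y]$. Conditional independence, followed by Gaussian
integration by parts given $\lb$, yields
\[
 \E\langle W,V_1\rangle=\E\langle\bar W,V_1\rangle
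 =n-\E\tr\Cov(X|Y)=n-\E|W|^2+\E|\bar W|^2.
\]
The integration by parts is valid because $\E\tr\Cov(X|Y)<\infty$.
Substituting for $\E|W|^2-n$ in~\eqref{dini} turns its right side into
a square:
\begin{equation}\label{square}
 2D^+c(0)\le\E|\bar W-V_1|^2.
\end{equation}

\emph{Step 4: a dimension-free bound on the square.}
Draw an initial label $\li$ from its posterior given $X$, so that
$\li,X,Y,\lb$ is a Markov chain. Given $\li=i$, the density $p_i$ of
$(X,Y)$ satisfies, by~\eqref{expfam},
\[
 \nabla_x\log p_i(x,y)=-(\Sigma_0^i)^{-1}(x-\mu_0^i)+y-x-\bar u(x).
\]
The right side is integrable under $p_i$. Hence
$\int\nabla_xp_i(x,y)\,\d x=0$ for almost every $y$. Writing $X=Y-W$
and solving this identity for the conditional mean of $W$ gives
\[
 \E[W|Y,\li]=V_0+\Sigma_0^\li(I+\Sigma_0^\li)^{-1}\E[\bar u(X)|Y,\li],
 \qquad V_0:=(I+\Sigma_0^\li)^{-1}(Y-\mu_0^\li).
\]
The matrix $\Sigma_0^\li(I+\Sigma_0^\li)^{-1}$ has norm at most one,
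and $\E|\bar u(X)|^2\le2c(0)$ by (F4). Moreover, $\bar W-V_1$ is the
conditional expectation of $\E[W|Y,\li]-V_1$ given $(Y,\lb)$. Thus
\begin{equation}\label{split}
 \E|\bar W-V_1|^2\le2\,\E|V_0-V_1|^2+4c(0).
\end{equation}

The vectors $-V_0$ and $-V_1$ are the gradients at $Y$ of the
logarithms of the densities $g_0^\li=\N(\mu_0^\li,I+\Sigma_0^\li)$ and
$g_1^\lb=\N(\mu_1^\lb,\Sigma_1^\lb)$. Let $\kappa^{\li\lb}$ be the law
of $Y$ given both labels. The chain rule and convexity give
\begin{align*}
 \E\,\KL(\kappa^{\li\lb}\|g_1^\lb)&=\MI(Y;\li\,|\,\lb)\le\log N_1,\\
 \E\,\KL(\kappa^{\li\lb}\|g_0^\li)
 &=\MI(Y;\lb\,|\,\li)+\E\,\KL\big(\mathrm{Law}(Y|\li)\,\|\,g_0^\li\big)
 \le\log N_2+c(0).
\end{align*}
Lemma~\ref{lem:gauss} now gives $\E|V_0-V_1|^2\le12(c(0)+H)/\tau$.
Together with~\eqref{square} and~\eqref{split}, this proves
$D^+c(0)\le14(c(0)+H)/\tau$.

\emph{Step 5: integration.}
Dividing space by $\sqrt{1-s}$ and time by $1-s$ turns the problem
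defining $c(s)$ into one with unit horizon and with $\tau$ replaced by
$(\tau-s)/(1-s)$. Step 4 applied to that problem gives
\[
 D^+c(s)\le\frac{14\,(c(s)+H)}{\tau-s},\qquad0\le s<\tau.
\]
The nondecreasing function $c$ is right-continuous by this bound, and
left-continuous by (F1). Hence $(c(s)+H)(\tau-s)^{14}$ is continuous
with a nonpositive upper right derivative, so it is nonincreasing:
\begin{equation}\label{power}
 c(s)+H\le(1-s/\tau)^{-14}\,(c(0)+H).
\end{equation}
If some $\Sigma_0^i$ is singular, convolve both marginals with
$\N(0,\eta I)$. Adding the same independent noise to $X$ and $Y$ shows
that $c(0)$ does not increase. Letting $\eta\downarrow0$ and using (F1)
extends~\eqref{power} to this case. Finally,
$(1-\theta)^{-14}\le1+C\theta$ on $[0,1/2]$ for an absolute $C$.
Combined with Step 2, this proves~\eqref{off}.
\end{proof}

\section{Discrete-Time Density Steering in Few Steps}\label{sec:upper}

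\subsection{Random Walk Dynamics}

A discrete controller can reproduce the total effect of a continuous
one by applying each portion of it one step late. No step follows the
last one, so the continuous control must stop early.
Theorem~\ref{thm:off} bounds the price of doing so.

\begin{theorem}\label{thm:upper}
Assume~\eqref{floor}. Let $\T$ have $N\ge2$ steps, with
$h_{N-1}\le\tau/2$, and put $\lambda=\max_kh_k/h_{k+1}$. There is a
deterministic state feedback that steers $\rho_0$ exactly to $\rho_1$
with cost
\begin{equation}\label{upper}
 J\le\lambda\Big(\JSB+\frac{C_0h_{N-1}}{\tau}(\JSB+d)\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $s=h_{N-1}$. By (F3), an adapted control $v$ on $[0,1-s]$, of cost
$c(s)$, steers $\d y_t=v_t\,\d t+\d w_t$ from $\rho_0$ to $\rho^s$.
Extend the Brownian motion to $[0,1]$ with independent increments, and
use its increments as the noise in~\eqref{DS}. Take $x_0=y_0$ and
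\begin{equation}\label{delay}
 u_0=0,\qquad u_{k+1}=\frac1{h_{k+1}}\int_{t_k}^{t_{k+1}}v_t\,\d t,
 \quad0\le k\le N-2.
\end{equation}
Each input is known when it is applied. The state $x_N$ equals
$y_{1-s}$ plus the last Brownian increment, so $x_N\sim\rho_1$. By the
Cauchy--Schwarz inequality,
\[
 h_{k+1}|u_{k+1}|^2\le\frac{h_k}{h_{k+1}}
 \int_{t_k}^{t_{k+1}}|v_t|^2\,\d t.
\]
The cost is therefore at most $\lambda c(s)$, and
Theorem~\ref{thm:off} gives~\eqref{upper}.

It remains to remove memory and randomization. For $k\ge1$, the law of
$x_k$ has a density and a finite second moment. By Brenier's
theorem~\cite{Brenier}, the coupling of the laws of $x_k$ and
$x_k+h_ku_k$ with the least mean-square displacement is given by a map
$F_k$. Use the feedback $(F_k(x)-x)/h_k$ at step $k\ge1$, and keep
$u_0=0$. By induction, every state has the same law as before, and no
step costs more.
\end{proof}

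\begin{corollary}[Geometric grids]\label{cor:geo}
Assume~\eqref{floor}, and let $N\ge2$ and $\Lambda=C_0d/\tau$. On the
grid with $h_k/h_{k+1}=\Lambda^{2/(N-1)}$, the feedback of
Theorem~\ref{thm:upper} satisfies
\[
 J+1\le\Lambda^{5/N}(\JSB+1).
\]
In particular, $O(\delta^{-1}\log(2d/\tau))$ steps give overhead at most
$1+\delta$, for every $\delta\in(0,1]$.
\end{corollary}
\begin{proof}
Here $\lambda=\Lambda^{2/(N-1)}$. The arithmetic-geometric mean
inequality gives
\[
 h_{N-1}=\frac1{1+\lambda+\dots+\lambda^{N-1}}
 \le\frac1{N\Lambda}\le\frac\tau2.
\]
Since $\JSB+d\le d(\JSB+1)$, inequality~\eqref{upper} implies
$J+1\le\lambda(1+1/N)(\JSB+1)$. Now use $\lambda\le\Lambda^{4/N}$ and
$1+1/N\le\Lambda^{1/N}$.
\end{proof}

If $\JSB>0$, the same proof with $\Lambda=C_0(1+d/\JSB)/\tau$ gives the
purely multiplicative bound $J\le\Lambda^{5/N}\JSB$.

\begin{corollary}[Uniform grids]\label{cor:unif}
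Assume~\eqref{floor}. On the uniform grid with $N\ge2/\tau$ steps, the
closed-loop chain $p$ of Theorem~\ref{thm:upper} satisfies
\[
 \KL(p\|p^*)\le J-\JSB\le\frac{C_0(\JSB+d)}{\tau N}.
\]
\end{corollary}
\begin{proof}
The second inequality is~\eqref{upper} with $\lambda=1$. The chain
$p^*$ minimizes $\KL(\cdot\|q)$ over a convex set containing $p$.
Hence $\KL(p\|p^*)+\KL(p^*\|q)\le\KL(p\|q)\le J$ by Csisz\'ar's
inequality~\cite{Csiszar}.
\end{proof}

\subsection{Linear Dynamics}

Consider now the system
\begin{equation}\label{LTV}
 \d x_t=A(t)x_t\,\d t+B(t)(u_t\,\d t+\d w_t),
\end{equation}
with continuous coefficients and transition matrix $\Phi$. Holding the
input constant between grid points gives a system
$x_{k+1}=A_kx_k+B_ku_k+D_kw_k$, for which we keep the
cost~\eqref{cost}. We make two assumptions.
\begin{itemize}
\item[(A1)] The Gramian
$M=\int_0^1\Phi(1,t)B(t)B(t)^{\mathsf T}\Phi(1,t)^{\mathsf T}\d t$ is
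invertible, and $\rho_1=\nu*\N(0,\tau M)$ with $\tau\in(0,1]$. In
case~\eqref{GMM}, we require $\Sigma_1^j\succeq\tau M$ instead of
$\Sigma_1^j\succeq\tau I$.
\item[(A2)] The entries of $\Phi(1,t)B(t)$ belong to a
finite-dimensional space $\V$ of real-analytic functions on $[0,1]$.
\end{itemize}
For any number of double integrators, $\V=\operatorname{span}\{1,t\}$.
For a time-invariant system, $\V$ can be chosen to depend only on the
minimal polynomial of $A$. In this subsection, $\JSB$ is the SB cost
whose prior is~\eqref{LTV} with $u=0$.

\begin{theorem}\label{thm:linear}
Assume (A1) and (A2), and let $\delta\in(0,1]$. There are a grid with
at most $C_\V\,\delta^{-1}\log(2d/(\tau\delta))$ steps and a randomized
Markov policy that steers $\rho_0$ exactly to $\rho_1$ with cost at
most $(1+\delta)\JSB+\delta$. The constant $C_\V$ depends only on $\V$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $\V$. The variable
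$y_t=M^{-1/2}\Phi(1,t)x_t$ obeys $\d y_t=b(t)(u_t\,\d t+\d w_t)$, where
$b$ has entries in $\V$ and $\int_0^1bb^{\mathsf T}\d t=I$. In these
coordinates, \eqref{floor} holds and $\JSB$ is given by~\eqref{static}.
Equivalence of norms on $\V$, applied to the entries of
$e^{\mathsf T}b$ for unit vectors $e$, gives
$b(t)b(t)^{\mathsf T}\preceq\gamma I$ for a constant $\gamma\ge1$.

Let $0<s\le\tau/(2\gamma)$ and $M_s=\int_{1-s}^1bb^{\mathsf T}\d t$.
Take the optimal coupling for $c(\gamma s)$, and add independent
$\N(0,\gamma sI-M_s)$ noise to its second coordinate. By data
processing and (F3), there is an adapted control $v$ of cost at most
$c(\gamma s)$ that vanishes after time $1-s$ and reaches the target at
time one. We replace $v$ by a causal, piecewise constant input $u$ with
$\int fu=\int fv$ for every $f\in\V$. This leaves $y_1$ unchanged. The
input channels can be treated separately, so we take $v$ to be scalar.

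We work with the remaining time $\sigma=1-t$. We first claim that
\begin{equation}\label{bern}
 \sigma^{3/2}\sup_{[0,\sigma]}|f'|\le C\,\|f\|_{L^2[\sigma/4,\sigma/2]},
 \qquad f\in\V,\quad0<\sigma\le1.
\end{equation}
Choose a basis $f_l$ of $\V$ with distinct orders of vanishing $n_l$ at
$\sigma=0$. The functions $x\mapsto\sigma^{-n_l}f_l(\sigma x)$ depend
continuously on $\sigma$ in $C^1[0,1]$, and tend to nonzero multiples
of $x^{n_l}$ as $\sigma\to0$. For every $\sigma\in[0,1]$, they are
linearly independent on $[1/4,1/2]$, by analyticity. Compactness in
$\sigma$ proves~\eqref{bern}.

Fix a small $\theta\le1/4$. Use the grid points $\sigma_k=(1-\theta)^k$
up to the first one below $s/8$, followed by $0$. Let
$I_k=[\sigma_{k+1},\sigma_k]$. Only intervals with $\sigma_k>s$ carry
any of $v$. Delaying the input on such an interval as in~\eqref{delay}
leaves the error
\[
 e_k(f)=\int_{I_k}\Big(f-\frac1{|I_{k+1}|}\int_{I_{k+1}}f\Big)v,
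 \qquad f\in\V.
\]
Let $U_k$ be the union of the grid intervals that meet
$[\sigma_k/4,\sigma_k/2]$. It lies in $[3\sigma_k/16,2\sigma_k/3]$, so
it comes after $I_k$ in real time. Let $\Pi_k$ be the orthogonal
projection onto the functions on $U_k$ that are constant on each grid
interval. By~\eqref{bern},
$\|f-\Pi_kf\|_{L^2(U_k)}\le C\theta\|f\|_{L^2(U_k)}$. For small
$\theta$, it follows that $\|f\|_{L^2(U_k)}\le2\|\Pi_kf\|_{L^2}$.
Using~\eqref{bern} again,
\[
 |e_k(f)|\le2(\theta\sigma_k)^{3/2}\sup_{[0,\sigma_k]}|f'|\;
 \|v\|_{L^2(I_k)}
 \le C\theta^{3/2}\|v\|_{L^2(I_k)}\|\Pi_kf\|_{L^2}.
\]
The Riesz representation theorem gives a unique $z_k\in\Pi_k\V$ with
$\int fz_k=e_k(f)$ for all $f\in\V$, and
$\|z_k\|_{L^2}\le C\theta^{3/2}\|v\|_{L^2(I_k)}$. It is a linear
function of $v|_{I_k}$, so it is known before it is applied.

Let $u$ be the delayed input plus $\sum_kz_k$. Each time belongs to at
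most $C/\theta$ of the sets $U_k$, so
$\|\sum_kz_k\|_{L^2}\le C\theta\|v\|_{L^2}$. The delayed input has norm
at most $(1-\theta)^{-1/2}\|v\|_{L^2}$. Thus $u$ costs at most
$(1+C\theta)c(\gamma s)$. Choose $\theta=\delta/C'$ and
$s=\tau\delta/(C'd)$ with $C'$ large. Theorem~\ref{thm:off} gives the
stated cost, and the grid has at most $2+\theta^{-1}\log(8/s)$ steps.

Finally, draw each input from its conditional law given the current
state, as in~\cite{RLT}. By induction, this preserves the law of every
pair $(x_k,u_k)$, and hence the cost and the terminal law.
\end{proof}

\section{A Lower Bound for All Grids and Policies}\label{sec:lower}

We return to~\eqref{DS}. We first construct a target that can be
reached cheaply only if the input is updated at a distance of order
$1/r$ from the final time. Its components lie in many nearly orthogonal
directions. A controller that chooses a direction much earlier must
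push for too long, and one that chooses much later must push too hard.

\begin{lemma}\label{lem:block}
Let $c_1=10^{-4}$. For every sufficiently large integer $r$, there is a
mixture $\eta_r$ of $K=\lceil e^{r^2/2}\rceil$ Gaussians with identity
covariance, in dimension $3r^{10}$, with the following properties for
$\rho_0=\delta_0$ and $\rho_1=\eta_r$.
\begin{itemize}
\item[(i)] $\JSB\le r$.
\item[(ii)] If $\T$ has a step with $a:=1-t_k\ge1/r$ and
$b:=1-t_{k+1}$, then $\JDS(\T)\ge c_1\min\{r^2a,1/b\}$, where
$1/0=\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
There are unit vectors $e_1,\dots,e_K$ in this dimension with
$|\langle e_i,e_j\rangle|\le r^{-4}$ for $i\ne j$. Indeed, for
independent normalized sign vectors, Hoeffding's inequality bounds the
probability of failure by $K^2e^{-3r^2/2}<1$. Set
\[
 \eta_r=\frac1K\sum_{j=1}^K\N(re_j,I).
\]

(i) The density of $\eta_r$ with respect to $\N(0,I)$ is
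$f(y)=K^{-1}\sum_je^{r\langle e_j,y\rangle-r^2/2}$, and
$\JSB=\int\log f\,\d\eta_r$. Separating the $i$th term gives
$f(re_i+G)\le e^{r\langle e_i,G\rangle}+e\,f(G)$. For $G\sim\N(0,I)$,
we have $\E f(G)=1$, so Jensen's inequality yields
\[
 \E\log f(re_i+G)\le r\,\E\langle e_i,G\rangle_++\log(1+e)
 =\frac r{\sqrt{2\pi}}+\log(1+e)\le r.
\]

(ii) Suppose that a feasible policy has cost
$J\le c_1\min\{r^2a,1/b\}$. Write $x_N=m+W+U$, where
\[
 m=x_k+h_ku_k,\qquad W=\sum_{l\ge k}\sqrt{h_l}\,w_l,\qquad
 U=\sum_{l>k}h_lu_l.
\]
Then $W\sim\N(0,aI)$ is independent of $m$, and
$\E|U|^2\le2bJ\le2c_1$. The function
$F(x)=\max_j\langle e_j,x\rangle$ is $1$-Lipschitz. Under $\eta_r$, the
event $\{F\ge r+1\}$ has probability at least
$\PP(\N(0,1)\ge1)>0.15$. Since $\PP(|U|>1/2)\le8c_1$, we obtain
\begin{equation}\label{need}
 \PP\big(F(m+W)\ge r+\tfrac12\big)\ge0.15-8c_1.
\end{equation}
We show that this probability is in fact much smaller.

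\emph{No single direction is favored.}
Let $Z=\sum_{l<k}\sqrt{h_l}\,w_l\sim\N(0,(1-a)I)$ and
$E=\{x:F(x)>r(1-a/4)\}$. Since $(1-a/4)^2\ge(1-a)(1+a/2)$, a union
bound gives $\PP(Z\in E)\le2e^{-r^2a/4}$. Apply the Donsker--Varadhan
inequality to the function $(r^2a/4)\mathbf 1_E$.
With~\eqref{entropy}, it gives
\[
 \frac{r^2a}{4}\,\PP(x_k\in E)\le J+\log3.
\]
Also $\E|h_ku_k|^2\le2aJ$, so $\PP(|h_ku_k|>ra/8)\le128c_1$. Using
$r^2a\ge r$, we conclude that
\begin{equation}\label{single}
 \PP\big(F(m)>r(1-a/8)\big)\le132c_1+5/r.
\end{equation}

\emph{The directions together contribute little.}
For $\xi\le r(1-a/8)$ and large $r$,
\[
 \PP\big(\xi+\langle e_j,W\rangle\ge r+\tfrac12\big)\le\psi(\xi)
 :=\min\big\{r^{-4},\;e^{r(\xi-r-1/2)+r^2a/2}\big\}.
\]
The first bound holds because the Gaussian tail is at most
$e^{-r^2a/128}\le e^{-r/128}$. The second is Chernoff's bound with
parameter $r$. Define $\psi$ on all of $\R$ by this formula, and put
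\[
 \Psi(x)=\min\Big\{1,\sum_j\psi(\langle e_j,x\rangle)\Big\}.
\]
On the event $F(m)\le r(1-a/8)$, the conditional probability given $m$
of the event in~\eqref{need} is at most $\Psi(m)$.

The function $\psi$ is Lipschitz, and $0\le\psi'\le r\psi$ almost
everywhere. Write $\psi_j=\psi(\langle e_j,x\rangle)$. For almost every
$x$ with $\sum_j\psi_j<1$, near orthogonality gives
\[
 |\nabla\Psi(x)|^2\le r^2\Big(\sum_j\psi_j^2
 +r^{-4}\Big(\sum_j\psi_j\Big)^2\Big)\le\frac2{r^2}.
\]
Hence $\Psi$ is $(\sqrt2/r)$-Lipschitz. Furthermore,
$\E|m-Z|^2\le2J\le2c_1r^2$ and
\[
 \E\Psi(Z)\le K\,e^{r^2(1-a)/2-r^2-r/2+r^2a/2}\le2e^{-r/2}.
\]
It follows that $\E\Psi(m)\le2e^{-r/2}+2\sqrt{c_1}$. Combining this
with~\eqref{need} and~\eqref{single} gives
\[
 0.15\le140c_1+2\sqrt{c_1}+5/r+2e^{-r/2},
\]
which is false for large $r$.
\end{proof}

A product of such targets requires updates at many different scales.

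\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. Let
$1\le N\le c_2\log D$ and $n\ge D$. There is a GMM $\rho_1$ in $\R^n$,
with identity covariances and $1+\log N_2\le D$, such that for
$\rho_0=\delta_0$ and every grid $\T$ with at most $N$ steps,
\[
 \JDS(\T)\ge D^{1/(50N)}\,(\JSB+1).
\]
\end{theorem}
\begin{proof}
Put $L=\lfloor D^{1/(41N)}\rfloor$. Taking $c_2$ small makes $L$ larger
than any given absolute constant. Let $r_i=L^{2i}$ for $1\le i\le2N$,
and let $R=r_{2N}$. Form the product containing $R/r_i$ copies of
$\eta_{r_i}$ for each $i$. This is a GMM with identity covariances. Its
dimension and its number of components satisfy
\[
 \sum_i3Rr_i^9\le6R^{10}\le L^{41N}\le D,\qquad
 1+\log N_2\le1+\sum_iRr_i\le1+2R^2\le D.
\]
Append standard Gaussian coordinates to reach dimension $n$. Relative
entropy is additive over products, so Lemma~\ref{lem:block}(i) gives
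$\JSB\le2NR$.

The $2N$ open intervals $(1/(Lr_i),L/r_i)$ are disjoint subsets of
$(0,1)$. For any grid with at most $N$ steps, at least $N$ of them
contain none of the numbers $1-t_k$. For each such $i$, the grid has a
step with $a\ge L/r_i$ and $b\le1/(Lr_i)$.

Restricting a feasible policy to the coordinates of one factor gives a
feasible policy for that factor, with the same filtration, and the
costs add. By Lemma~\ref{lem:block}(ii), each of the $R/r_i$ copies
belonging to such an index $i$ costs at least $c_1Lr_i$. Therefore
\[
 \JDS(\T)\ge c_1LNR\ge\frac{c_1L}{3}\,(\JSB+1).
\]
For small $c_2$, we have $c_1L/3\ge D^{1/(50N)}$.
\end{proof}

The grid in Theorem~\ref{thm:lower} may depend on the target. The
target is also reachable on every grid, by drawing a component and
applying its mean as a constant input. The obstruction is thus one of
cost alone.

\begin{corollary}\label{cor:theta}
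Fix $\tau\in(0,1]$ and $\omega>1$. Let $N^*(D)$ be the least $N$ such
that every pair~\eqref{GMM} of complexity at most $D$ has overhead at
most $\omega$ on some grid with at most $N$ steps. Then
$N^*(D)=\Theta(\log D)$ as $D\to\infty$.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:geo}, every integer
$N\ge\max\{2,5\log(C_0D/\tau)/\log\omega\}$ suffices. By
Theorem~\ref{thm:lower}, no $N<\min\{c_2,1/(50\log\omega)\}\log D$ does.
\end{proof}

\section{Connections with Existing Literature}

\subsection{Mixture Policies}

The DS policies of~\cite{BB,RLT} cost a weighted average of
component-to-component costs. Refining the grid need not bring this
average close to $\JSB$. For the target $\eta_r$, each component costs
at least $r^2/2$ on every grid, because its mean has norm $r$. In
contrast, Corollary~\ref{cor:geo} reaches $\eta_r$ exactly with cost at
most $2r+1$ in $O(\log r)$ steps. The mixture policies have the
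advantage of being explicit. Their continuous-time counterpart appears
in~\cite{Flow}, and the suboptimality of such constructions is studied
in~\cite{Lifted,When}. Those works restrict the form of the policy,
whereas we restrict the times at which it may act.

\subsection{Continuous-Time Limits}

Rates for piecewise constant policies are known for stochastic control
problems with a terminal cost~\cite{Krylov,JPR}. They do not address an
exact constraint on the terminal law. Geometric grids are familiar from
the analysis of diffusion samplers~\cite{CLL,Benton}, and
dimension-free rates are known for such samplers on mixtures of
isotropic Gaussians~\cite{LCW}. These results bound the error in the
terminal law of a given scheme. Here that error is zero, the quantity
bounded is the control energy, and the lower bound covers every policy.

The derivative of the SB cost in the horizon, for fixed marginals, was
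computed in~\cite{CT}. In Theorem~\ref{thm:off}, the target moves
backward along the heat flow as the horizon shrinks. The mixtures of
Lemma~\ref{lem:block} and of Example~1 below sit at the soft-covering
threshold of information theory~\cite{Wyner,HV}, and our upper bounds on
their SB costs use the standard argument from that subject. The choice
$K\approx e^{r^2/2}$ is also the critical point of the random energy
model~\cite{Derrida}.

\section{Examples}

\paragraph{Example 1 (uniform grids can be slow)}
For every large even $n$, there is a mixture $\rho_1$ of $K=2^{n/2}$
Gaussians with covariance $I/2$ such that, for $\rho_0=\delta_0$ and
every uniform grid with $N\ge2$ steps,
\begin{equation}\label{slow}
 \JSB\le4\sqrt n,\qquad\JDS(\T)\ge\frac n{8N}.
\end{equation}
Here $d$ is of order $n$. Thus a bounded overhead requires
$\Omega(\sqrt d)$ uniform steps. Moreover, the bound on $J-\JSB$ in
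Corollary~\ref{cor:unif} is sharp up to a constant for
$4\le N\le\sqrt n/64$.

To prove~\eqref{slow}, take equal weights and independent means
$z_j\sim\N(0,I/2)$. Let $\ell(z,y)=|y|^2/2-|y-z|^2$. The density of
$\rho_1$ with respect to $\N(0,I)$ is $\sum_je^{\ell(z_j,y)}$, and
$\E e^{\ell(z_j,y)}=1/K$ for each fixed $y$. Put $Y=z_1+G/\sqrt2$ with
an independent $G\sim\N(0,I)$. Then $\ell(z_1,Y)$ has mean zero and
variance $n/2$. Jensen's inequality over the other means gives
\[
 \E\,\JSB\le\E\log\big(1+e^{\ell(z_1,Y)}\big)
 \le\log2+\tfrac12\sqrt{n/2}\le\sqrt n.
\]
So $\JSB\le4\sqrt n$ with probability at least $3/4$. By the central
limit theorem, $m_2:=K^{-1}\sum_j|z_j|^2$ is at least $n/2$ with
probability tending to $1/2$. Fix means with both properties.

The relative entropy of an equally weighted mixture is at least the
average relative entropy of its components minus $\log K$. Hence, for
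$s<1/2$,
\[
 \KL\big(\rho^s\,\|\,\N(0,(1-s)I)\big)
 \ge\frac{m_2-n/2}{2(1-s)}+\frac n2\log\frac{1-s}{1-2s}
 \ge\frac{ns}2.
\]
Given a feasible policy of cost $J$, split its last step in half. Apply
$2u_{N-1}$ on the first half and zero on the second. The terminal law is
unchanged, and the cost is at most $2J$. By comparing characteristic
functions, the state at the new grid point has law $\rho^s$ with
$s=1/(2N)$. Now~\eqref{entropy} gives $2J\ge n/(4N)$.

\paragraph{Example 2 (the rate $1/N$ cannot be improved)}
Let $\rho_0=\delta_0$ and $\rho_1=\N(0,I/2)$, so that $d=1$ and
$\JSB=\frac n2(\log2-\frac12)<n/10$. The density $\d p^*/\d q$ is
proportional to $e^{-|x_N|^2/2}$. Hence the $k$th transition of $p^*$
is Gaussian with covariance $h_kI/(1+\xi_k)$, where
$\xi_k=h_k/(2-t_{k+1})\in[h_k/2,1]$. Under any feasible policy,
$\log(\d p^*/\d q)$ has expectation $\JSB$. Writing it as a sum over
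transitions gives
\begin{align*}
 J-\JSB&=\sum_k\E\,\KL\big(\N(x_k+h_ku_k,h_kI)\,\|\,
 p^*_{k+1|k}(\cdot|x_k)\big)\\
 &\ge\frac n2\sum_k\big(\xi_k-\log(1+\xi_k)\big)
 \ge\frac n{32}\sum_kh_k^2\ge\frac n{32N}.
\end{align*}
Thus $\JDS(\T)\ge(1+\frac1{4N})\JSB$ on every grid, and overhead
$1+\delta$ requires $\Omega(1/\delta)$ steps.

\section{Conclusions}

For a Gaussian random walk and GMM boundary distributions whose
terminal covariances have a fixed positive lower bound, exact steering
with any fixed overhead larger than one takes $\Theta(\log d)$ steps in
the worst case. Geometric grids attain this order with deterministic
state feedback, while uniform grids can need $\Omega(\sqrt d)$ steps.
The logarithmic upper bound also holds for the linear systems
satisfying (A1) and (A2).

Two quantitative questions remain. The exponents $5/N$ and $1/(50N)$
agree only up to a constant factor. For overhead $1+\delta$, we have
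shown that each of the factors $\delta^{-1}$ and $\log d$ is necessary,
but not that their product is.

\end{document}
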